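# No black-box method can always match Newton's speed and recognize degenerate minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton–Lagrange method can converge linearly to a constrained minimizer without ever passing the approximate KKT test. We prove that no algorithm based on evaluations of functions and derivatives can always remove this failure and keep linear convergence, even on $C^\infty$ problems whose minimizer is known in advance. We also find the price of removing it when the data have Lipschitz derivatives of order $p$ and the minimizer is Hölder calm with exponent $1/q$. If $q\le p+1$, any Q-linearly convergent method can be corrected without worsening its linear rate. If $q>p+1$, the best guaranteed error after $k$ evaluations has order $k^{-p/(q-p-1)}$, up to an arbitrarily small change in the exponent and in the worst case over dimensions. Only evaluations are counted, and the correction solves its subproblems globally.

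**Keywords** Constrained optimization · Newton–Lagrange method · Sequential optimality conditions · Stopping criteria · Lower bounds

**Mathematics Subject Classification** 90C30 · 90C46 · 90C55 · 90C60

## 1 Introduction

Consider the problem

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad h(x)=0,\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Using Euclidean norms, define the Karush–Kuhn–Tucker (KKT) residual

$$r(x)=\min_{\lambda\in\mathbb R^m}\|\nabla f(x)+\nabla h(x)\lambda\|.$$

A local minimizer $x^*$ may have no Lagrange multipliers, but it is always the limit of points at which $r$ tends to zero [1,6]. This Approximate KKT (AKKT) property justifies stopping an algorithm when

$$r(x)\le\varepsilon_1\quad\text{and}\quad\|h(x)\|\le\varepsilon_2.\tag{2}$$

Andreani, Martínez and Santos [2], continuing [3], classified algorithms by their behavior along sequences that converge to minimizers. In the *First Class*, the gradient of the Lagrangian always tends to zero with the algorithm's own multipliers. In the *Third Class*, even $r$ may fail to tend to zero. Several penalty and Augmented Lagrangian methods are in the First Class. The main result of [2] is that Newton's method for the KKT system is in the Third, and in that example Newton's method converges linearly. The authors asked whether stabilization or globalization (see, for instance, [10,16]) can repair the failure, and what happens with other methods.

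A satisfactory repair would pass the test (2) and keep Newton's speed. We determine when such a repair exists, considering all algorithms at once.

By an *algorithm* we mean any procedure, possibly randomized, that learns about the problem through *evaluations*. An evaluation at a point returns $f$, $h$, and all their partial derivatives that exist there. After $k$ evaluations, the algorithm names its current approximation $x^k$ and the next evaluation point. Both are measurable functions of its random seed and of the previous answers. The initial point is part of the algorithm, and all other computation is free.

We say that a local minimizer $x^*$ has *order* $q\ge1$ if, for some $\kappa>0$ and all $x$ near $x^*$,

$$f(x)\ge f(x^*)-\kappa\|h(x)\|^{1/q}.\tag{3}$$

This is Hölder calmness. Order $q$ implies every larger order. For Lipschitz $f$, (3) holds whenever the distance to the feasible set is $O(\|h(x)\|^{1/q})$. Hence, by Łojasiewicz's inequality [12], every local minimizer of an analytic problem has finite order. We write $C^{p,1}$ for the functions with locally Lipschitz derivatives of order $p\ge1$.

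We prove three results.

1. For every sequence $\delta_k\to0$ there is a random $C^\infty$ problem, with 16 variables and one constraint, on which Newton's method converges linearly from an open set. Every algorithm almost surely has $r(x^k)>1/2$ or $\|x^k-x^*\|\ge\delta_k$ for each large $k$. Thus every algorithm that converges linearly whenever Newton's method does is in the Third Class.
2. For $C^{p,1}$ data and minimizers of order $q\le p+1$, a repair exists. Any Q-linearly convergent method can be corrected so that the gradient of the Lagrangian tends to zero and the convergence is R-linear with the same factor.
3. For $C^{p,1}$ data and order $q>p+1$, the corrected method, given $p$ and $q$, has error at most $k^{-\gamma}$ for every $\gamma<p/(q-p-1)$. For every $\gamma>p/(q-p-1)$ there is a dimension in which no algorithm can guarantee both this rate and $r(x^k)\to0$, although Newton's method converges linearly.

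For example, with Lipschitz Hessians, linear convergence can be kept up to order 3. At order 4 the best exponent is 2.

Apart from [2,3], the closest work concerns evaluation complexity. Upper bounds for reaching approximate KKT points are given in [4,9]. Lower bounds for unconstrained or box-constrained stationarity are known in high dimension [8] and in fixed dimension [7,11,14,15], recently through recursive constructions [17,18]. Those lower bounds use a different function for each tolerance, and they hide the solution. Here the problem stays fixed as $k\to\infty$, the tolerance $\varepsilon_1=1/2$ stays fixed, and the minimizer is known. What is hidden is the set of points that pass the test.

In Sect. 2 we build an auxiliary unconstrained function. It adapts the hidden-path idea of [15] and the chain argument of [8], and is recursive like the constructions in [17,18]. We do not claim its complexity exponent as new. We give full proofs because we need specific sign and probability estimates. In Sect. 3 we prove the negative results, and in Sect. 4 we analyze the correction. Section 5 extends both to inequality constraints.

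## 2 Functions with hidden critical points

Fix integers $J\ge1$ and $b\ge2$, and let $d=2J+1$. In Sects. 2 and 3, $c$ and $C$ denote positive constants that do not depend on $b$, on the random choices, or on the scale index.

Let $e(t)=\exp(-1/t)$ for $t>0$ and $e(t)=0$ otherwise. In any dimension, define

$$\chi(z)=\frac{e(1-\|z\|)}{e(1-\|z\|)+e(\|z\|-1/2)},\qquad A(z)=\frac1{1+\|z\|^2}.$$

The function $\chi$ is smooth, equals 1 for $\|z\|\le1/2$, and vanishes for $\|z\|\ge1$. Both gradients are nonnegative multiples of $-z$. For $1/2<\|z\|<1$ we have $\|\nabla\chi\|=\chi(1-\chi)[(1-\|z\|)^{-2}+(\|z\|-1/2)^{-2}]$. Therefore, everywhere,

$$\|\nabla\chi\|\ge\min\{\chi,1-\chi\}.\tag{4}$$

Choose smooth functions $\theta,\vartheta:\mathbb R\to[0,1]$ and $\omega:\mathbb R\to\mathbb R$ as follows.

- $\theta=1$ on $[-1/4,1/4]$ and $\theta=0$ outside $[-1/3,1/3]$.
- $\vartheta$ is nondecreasing, equals 0 for $t\le-1/5$, and equals 1 for $t\ge1/5$.
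- $\omega(t)=t$ on $[-1,b+2]$, $0\le\omega'\le1$, and $\omega'=0$ outside $(-2,b+3)$. Its derivatives are bounded independently of $b$.

Put $K=4(1+4\max|\theta'|+\max\vartheta')$ and $\Lambda=10Kb$.

A *key* is a point of $\{3,6,\dots,3b\}^d$. We define recursively a *puzzle* $W(z;y)$ of depth $j\le J$ with key $\sigma$, where $z\in\mathbb R^d$ and $y\in\mathbb R^{j(2d+1)}$. At depth 0 there is no variable $y$, and $W=A(z-\sigma)$.

A puzzle of depth $j\ge1$ is built from puzzles $W_1,\dots,W_b$ of depth $j-1$, with keys $\sigma_1,\dots,\sigma_b$. Write $y=(t,\zeta_0,\zeta_1,y')$ with $t\in\mathbb R$ and $\zeta_0,\zeta_1\in\mathbb R^d$, and let $\zeta_i$ mean $\zeta_{i\bmod2}$. Set $g_0=1$, $A_0=0$ and, for $1\le i\le b$,

$$g_i=\chi(\zeta_i-\sigma_i),\qquad A_i=A(\zeta_i-\sigma_i),$$

$$B_i=g_{i-1}\big(2+\Lambda^{-1}W_i(\zeta_i;\Lambda y')\big)+g_iA_{i-1}.$$

We call $g_i$ the *lock* of $\sigma_i$. With $G=g_0+\sum_{i=1}^b\vartheta(t-i)(g_i-g_{i-1})\in[0,1]$, define

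$$W(z;y)=K\omega(t)(3G-1)+\sum_{i=1}^b\theta(t-i)B_i+\vartheta(t-b-1)\,g_b\,A(z-\sigma).\tag{5}$$

Informally, $W$ increases with $t$ only while the current lock is open, and the next key is obtained by solving a smaller puzzle. The variable $z$ enters only through a term $\pi(y)A(z-\sigma)$, where $\pi=1$ at depth 0 and $\pi=\vartheta(t-b-1)g_b$ otherwise. Scalar coordinates of $y$ are denoted by $y_a$.

**Lemma 1** *A puzzle of depth $j$ has the following properties.*

(i) *$|W|\le\Lambda$, and its partial derivatives of order $k\ge1$ are bounded by $C_k\Lambda^{1+j(k-1)}$.*

(ii) *For each $t$, each of the blocks $\zeta_0,\zeta_1$ either does not occur in (5) or occurs with a single key $\sigma_i$. In the second case $\nabla_{\zeta_i}W=\alpha_i\nabla g_i+\beta_i\nabla A_i$, where the coefficients obtained by differentiating (5) satisfy $\alpha_i,\beta_i\ge0$.*

(iii) *$y_a\partial_aW\le0$ whenever $|y_a|\ge3b$.*

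*Proof* We use induction on $j$, the case $j=0$ being clear. Since $|W_i|\le\Lambda$, we have $0\le B_i\le4$ and $|W|\le2K(b+3)+5\le\Lambda$. The derivatives of order $k\ge1$ of $\Lambda^{-1}W_i(\zeta_i;\Lambda y')$ are bounded by $C_k\Lambda^{k-1}\Lambda^{1+(j-1)(k-1)}$. Leibniz's rule gives (i).

For $|t-i|\le1/2$ with $1\le i\le b$, only $g_{i-1}$, $g_i$ and $B_i$ occur. For $t\le1/2$ no lock occurs, and for $t\ge b+1/2$ only $g_b$ does. Moreover, $\omega(t)>0$ wherever $G$ involves a lock, and $2+W_i/\Lambda\ge1$. This gives (ii).

By (ii), $\nabla_{\zeta_i}W$ is a nonnegative multiple of $\sigma_i-\zeta_i$, which proves (iii) for these blocks. For $|t|\ge3b$ we have $\partial_tW=0$. For $y'$, use the induction hypothesis. □

We say that $y$ is *critical* for $W(z;\cdot)$, a puzzle of depth $j$, if for every coordinate $a$

$$|\partial_aW|\le2^{-j}b^{-5},\qquad\text{and}\qquad y_a\,\partial_aW>0\ \text{ whenever }\ |y_a|\ge\Lambda^{-j}.\tag{6}$$

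**Lemma 2** *There is $b_0$, depending only on $J$, with the following property. If $b\ge b_0$ and $y$ is critical for $W(z;\cdot)$, for some $z$, then $\pi(y)\ge1/3$.*

*Proof* The claim is trivial at depth 0. Let $j\ge1$ and assume it at depth $j-1$.

Suppose that $\zeta_i$ occurs with the key $\sigma_i$. The vectors $\nabla g_i$ and $\nabla A_i$ point in the same direction, so they cannot cancel. By (4) and (6), for large $b$,

$$\alpha_i\ge1\ \Longrightarrow\ \min\{g_i,1-g_i\}\le\sqrt d\,b^{-5}\le1/\Lambda.\tag{7}$$

The sign condition in (6) places every coordinate of $\zeta_i$ in $[-1,3b]$. If $g_i<1$, then $1/2<\|\zeta_i-\sigma_i\|\le4b\sqrt d$, and so $\|\nabla A_i\|\ge cb^{-3}$. Thus, for large $b$,

$$\beta_i\ge1/(6\Lambda)\ \Longrightarrow\ g_i=1.\tag{8}$$

We now exclude all $t\le b+2$.

*Case 1: $t<3/4$.* Here $G=1$. If $t\le-1$, then $t\,\partial_tW\le0$. If $t>-1$, then $\partial_tW\ge2K-K/4$. Both contradict (6).

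*Case 2: $|t-i|\le1/4$ for some $1\le i\le b$.* Here $\theta(t-i)=1$ and

$$\partial_tW=K(3G-1)+3Kt\,\vartheta'(t-i)(g_i-g_{i-1}).$$

The gradient of $W$ in $y'$ is $g_{i-1}(\nabla_yW_i)(\zeta_i;\Lambda y')$. So, if $g_{i-1}\ge1/2$, then $\Lambda y'$ is critical for $W_i(\zeta_i;\cdot)$. By induction, $\beta_i=g_{i-1}\pi_i(\Lambda y')/\Lambda\ge1/(6\Lambda)$, and (8) gives $g_i=1$. Conversely, if $g_i\ge1/\Lambda$, then $g_{i-1}=1$. This holds by definition for $i=1$, and by (8) with $\beta_{i-1}=g_i$ for $i\ge2$.

Two possibilities remain. If $g_{i-1}=g_i=1$, then $\partial_tW=2K$. Otherwise $g_{i-1}<1/2$ and $g_i<1/\Lambda$. In that event $\alpha_{i-1}\ge1$, so (7) gives $g_{i-1}\le1/\Lambda$, and

$$\partial_tW\le-K+1+\max\vartheta'\le-K/2.$$

Both possibilities contradict (6).

*Case 3: any other $t\le b+2$.* Near $t$ we have $G=g_i$ for one $i\ge1$, and $\alpha_i\ge3Kt\ge1$. By (7), $|3g_i-1|\ge1/2$. Hence $|\partial_tW|\ge K/2-4\max|\theta'|-\max\vartheta'\ge K/4$, contradicting (6).

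Therefore $t>b+2$. By (6), $\partial_tW=K\omega'(t)(3g_b-1)$ is positive, so $\pi(y)=g_b>1/3$. □

Take a puzzle of depth $J$ with key $\sigma$, and put

$$F(y)=W(\sigma;y),\qquad y\in\mathbb R^D,\quad D=J(2d+1).$$

This function does not depend on $\sigma$. It depends on the $N=b+\dots+b^J\le2b^J$ keys of the smaller puzzles, which we choose independently and uniformly at random.

**Lemma 3** *Let $b\ge b_0$. Suppose that $y^1,\dots,y^N$ are chosen successively, each as a function of the values and derivatives of $F$ at the preceding points. The probability that one of them is critical for $F$ is at most $4/b$.*

*Proof* Number the keys and their locks recursively. In each puzzle, list first the keys belonging to $W_1$, then those belonging to $W_2$, and so on, and put the puzzle's own key last. Lock $N$ is the outermost $g_b$. Let $F^{[\nu]}$ be obtained from $F$ by replacing locks $\nu,\dots,N$ with zero.

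We claim that $F^{[\nu]}$ depends only on keys $1,\dots,\nu$. A key with number $\mu>\nu$ can occur in three places:

- in its own lock;
- in a term $g_iA_{i-1}$, where it is multiplied by a later lock;
- in the term $\pi A$ of its own puzzle.

The first two have been removed. The third is multiplied by lock $\mu-1$, and so has been removed too. Indeed, at positive depth lock $\mu-1$ is the factor $g_b$ in $\pi$. At depth 0, consider the largest puzzle whose list begins with key $\mu$. Since $\mu>1$, it is some $W_i$ with $i\ge2$. It is multiplied by $g_{i-1}$, which is lock $\mu-1$. This proves the claim.

Run the procedure answering its $k$th question with $F^{[k]}$ in place of $F$. Its $k$th point then depends only on keys $1,\dots,k-1$. A closed unit ball contains at most one possible key. So, for each $\mu\ge k$, that point lies in the support of lock $\mu$ with probability at most $b^{-d}$. The probability that any of these events occurs is at most $N^2b^{-d}\le4/b$.

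If none occurs, then $F=F^{[k]}$ near the $k$th point for every $k$. The modified run therefore coincides with the true one, and lock $N$ vanishes at all its points. By Lemma 2, none of them is critical. □

## 3 The examples

A single problem must hide its approximate KKT points at every distance from the minimizer. We place independent copies of $F$ at the scales $2^{-j}$. Interpolating between consecutive copies could create critical points that are easy to find. We avoid this by alternating between two blocks of variables: while one copy is switched on or off, the other is fully present.

Fix a real $q>2$ and integers $b_j\ge2$ with $\sum_{j\ge1}1/b_j<\infty$. Let $F_j$ be independent functions from Sect. 2, all of depth $J$, with parameters $b_j$ and $\Lambda_j=10Kb_j$. Define

$$P_j(y)=3D+1+\Lambda_j^{-1}F_j(b_j^8y)-\sum_{a=1}^D\big(y_a^2+\Lambda_j^{-2J}b_j^{-16}\big)^{1/2}.$$

By Lemma 1, for $\|y\|\le2$ and $k\ge1$,

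$$0\le P_j\le3D+2,\qquad|\partial^kP_j|\le C_kb_j^{8k+J(k-1)},\qquad y_a\partial_aP_j\le0\ \text{ if }\ |y_a|\ge3b_j^{-7}.\tag{9}$$

Write $v=(s,w)$, with $s\in\mathbb R$ and $w=(w_{(0)},w_{(1)})\in\mathbb R^D\times\mathbb R^D$, and let $w_{(j)}$ mean $w_{(j\bmod2)}$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[1,2]$, and zero outside $[3/4,5/2]$. Define

$$H(v)=\|v\|^q-\eta_0\sum_{j\ge1}2^{-jq}\,\varphi(2^j|s|)\,\chi(2^{j-1}w)\,P_j(2^jw_{(j)}).\tag{10}$$

On the support of the $j$th term, $3/4\le2^j\|v\|\le4$. Distinct terms of the same parity have disjoint supports. Hence $H$ is smooth away from the origin, and we can fix $\eta_0>0$ so that

$$\tfrac12\|v\|^q\le H(v)\le\|v\|^q,\qquad|\partial_sH(v)|\le C\|v\|^{q-1}.\tag{11}$$

**Lemma 4** *There is $\varepsilon_0>0$, independent of the keys, with the following property. If $v\ne0$ is small enough and $\|\nabla_wH(v)\|\le\varepsilon_0|\partial_sH(v)|$, then there is $j$ such that $2^{-j}\le|s|$ and $b_j^82^jw_{(j)}$ is critical for $F_j$.*

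*Proof* By (11), $\|\nabla_wH\|\le C\varepsilon_0\|v\|^{q-1}$.

Suppose first that $\|w\|\ge|s|/2$, and take a coordinate with $|w_a|\ge c\|v\|$. Every term of (10) whose support contains $v$ has $2^j|w_a|\ge c\ge3b_j^{-7}$, because $j$ is large. By (9), its contribution to $w_a\partial_aH$ is nonnegative. Thus

$$|\partial_aH|\ge q\|v\|^{q-2}|w_a|\ge c\|v\|^{q-1},$$

which is impossible for small $\varepsilon_0$.

So $\|w\|<|s|/2$. Choose $j$ with $1\le2^j|s|\le2$, and put $y=b_j^82^jw_{(j)}$. Both cutoffs in the $j$th term equal 1. For a coordinate $a$ of the block $w_{(j)}$,

$$\frac{2^{j(q-1)}}{\eta_0}\,\partial_aH=-\frac{b_j^8}{\Lambda_j}\,\partial_aF_j(y)+\frac{y_a}{(y_a^2+\Lambda_j^{-2J})^{1/2}}+\xi_a.$$

The remainder $\xi_a$ comes from $\|v\|^q$ and from the cutoffs in the terms $j\pm1$. It satisfies $y_a\xi_a\ge0$ and $|\xi_a|\le C$.

For small $\varepsilon_0$, the left-hand side has modulus at most $1/2$. Hence $|\partial_aF_j(y)|\le Cb_j^{-7}\le2^{-J}b_j^{-5}$. If $|y_a|\ge\Lambda_j^{-J}$, the second term on the right has modulus at least $1/\sqrt2$, which forces $y_a\partial_aF_j(y)>0$. These are the conditions (6). □

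Next we provide a region where Newton's method converges. The alternating orbit below is modeled on the one found in [2] for $q=2$.

**Lemma 5** *For every $q>2$ there is a function $h_0(s,u)$ on $\mathbb R^2$, positively homogeneous of degree $q$, smooth away from the origin, and polynomial if $q=10$, such that*

$$h_0\ge c|u|^q,\qquad|\partial_sh_0|\le C|\partial_uh_0|,\qquad\partial_uh_0\ne0\ \text{ if }\ u\ne0.\tag{12}$$

*Moreover, Newton's method for minimizing $s$ subject to $h_0=0$ is well defined on a nonempty invariant open set of triples $(s,u,\lambda)$. On this set $s<0$, $\lambda>0$, $|u|>0.9|s|$, and $\nabla^2h_0$ is positive definite. Along its orbits, $|u^k/s^k|\to1$ and $s^{k+1}/s^k\to\rho_*\in(0,1)$.*

*Proof* We take $h_0=|s|^q\Pi(u/s)$, with $\Pi$ even, $\Pi(0)=0$, and $\Pi'>0$ on $(0,\infty)$. For $s<0$, $u\ne0$ and $\lambda>0$, put

$$y=\Big|\frac us\Big|,\quad\mu=\frac{q\lambda h_0}{|s|},\quad c_q=1-\frac1q,\quad E=\frac{y\Pi'}{\Pi},\quad Z=\frac{y\Pi''}{\Pi'}-c_qE.$$

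The Newton step $\Delta$ and the new multiplier $\lambda^+$ solve

$$\lambda\nabla^2h_0\,\Delta+\lambda^+\nabla h_0=-(1,0)^T,\qquad\nabla h_0^T\Delta=-h_0.$$

Write the new point as $s^+=\rho s$, $u^+=(\rho-\delta)u$. Consider the last equation, the inner product of the first with $(s,u)$, and the second component of the first. By Euler's identities they are equivalent to

$$\rho=c_q+\frac{E\delta}q,\qquad\frac{\lambda^+}\lambda=c_q+\frac1\mu,\qquad Z\delta=\frac1\mu.\tag{13}$$

The solution is unique when $Z\ne0$. If $\delta>\rho>0$, the induced iteration is

$$y^+=y\Big(\frac\delta\rho-1\Big),\qquad\mu^+=(c_q\mu+1)\,\rho^{q-1}\,\frac{\Pi(y^+)}{\Pi(y)}.\tag{14}$$

For small $\epsilon>0$, let $\rho_*=c_q/(1-\epsilon)<1$ and $\mu_*=1/(\rho_*^{1-q}-c_q)>0$. We require

$$\Pi(1)=1,\qquad E(1)=\frac{q\epsilon}2,\qquad Z(1)=\frac1{2\rho_*\mu_*},\qquad Z'(1)=\frac{Z(1)}2.\tag{15}$$

Then $(1,\mu_*)$ is a fixed point of (14), with $\rho=\rho_*$ and $\delta=2\rho_*$. At this point,

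$$d\log\delta=-d\log\mu-\tfrac12\,d\log y,\qquad d\log\rho=\epsilon\,(d\log\delta+d\log E),$$

and $E'/E=1+Z-E/q$ stays bounded as $\epsilon\to0$. So, in the variables $(\log y,\log\mu)$, the Jacobian of (14) is

$$\begin{bmatrix}0&-2\\0&c_q^{\,q}\end{bmatrix}+O(\epsilon).$$

For small $\epsilon$ its spectral radius is less than 1. The fixed point therefore has arbitrarily small invariant open neighborhoods in which all orbits converge to it. Such a neighborhood defines the required set of triples. In the basis formed by $(s,u)$ and $(0,u)-(E/q)(s,u)$, the quadratic form $\nabla^2h_0$ is diagonal, with positive entries $q(q-1)h_0$ and $EZh_0$.

It remains to choose $\Pi$. Conditions (15) prescribe its value and first three derivatives at 1. These derivatives, divided by $\epsilon$, converge as $\epsilon\to0$, and $\Pi'(1)/\epsilon=q/2$. For general $q$, take any smooth even $\Pi$ with these data and with $\Pi'>0$ on $(0,\infty)$, equal to $y^2$ near 0 and to $|y|^q$ for large $|y|$.

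For $q=10$, take instead

$$\Pi(y)=\int_0^{y^2}\big[S(X-1)^4+T(X)\big]\,dX,\qquad S=5\Big(1-\int_0^1T\Big),$$

where $T$ is the quadratic that produces the three prescribed derivatives. As $\epsilon\to0$, $S\to5$ and $T/\epsilon$ converges to a quadratic that is positive at 1. Hence the integrand is positive on $\mathbb R$ for small $\epsilon$, and $h_0$ is a polynomial.

In both cases $\Pi''(0)>0$ and $h_0(0,\pm1)>0$. On the unit circle, $\partial_uh_0$ vanishes only at $u=0$, and there to first order, while $\partial_sh_0=O(u^2)$. Also $\Pi(y)\ge c|y|^q$. This proves (12). □

Let $\Gamma$ be a smooth function, independent of the keys, with $\Gamma(0)=0$ and $\Gamma'>0$ on $(0,\infty)$. For $x=(s,u,w)\in\mathbb R^{2+2D}$ and $v=(s,w)$, define

$$\bar h(x)=h_0(s,u)+\eta_1\,\chi(2u/\|v\|)\,\Gamma(H(v)),$$

where $\eta_1>0$ and the last term is zero if $v=0$. With a constant $M\ge1$, our problem is

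$$\text{Minimize}\quad f(x)=s+\tfrac12\|w\|^2\quad\text{subject to}\quad h(x)=\bar h(s,Mu,Mw)=0.\tag{16}$$

By (11) and (12), $h>0$ away from the origin. Thus $x^*=0$ is the only feasible point, whatever the keys.

**Lemma 6** *The constants $\eta_1$ and $M$ can be chosen, independently of the keys, so that the following hold.*

(i) *Newton's method for (16) converges Q-linearly to $x^*$ from a nonempty open set of primal-dual initial points that does not depend on the keys.*

(ii) *For every algorithm, almost surely, there is $R>0$ such that, whenever $\|x^k\|\le R$ and $r(x^k)\le1/2$, there is $j$ with*

$$2^{-j}\le\|x^k\|\qquad\text{and}\qquad b_j^J\le2k.\tag{17}$$

*Proof* (i) Start with $(s,Mu,\lambda)$ in the set of Lemma 5 and with $M\|w\|<|s|$. Then $|Mu|>\|(s,Mw)\|/2$, so $h=h_0(s,Mu)$ nearby. The Newton system decouples. The new $w$ is zero, and $(s,Mu,\lambda)$ follows the iteration of Lemma 5. The ratio of consecutive errors tends to $\rho_*$.

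(ii) Let $x$ be small, with $r(x)\le1/2$. A minimizing multiplier satisfies $|\lambda\,\partial_sh|\ge1/2$ and $\|\lambda\nabla_{(u,w)}h\|\le1/2+\|w\|\le1$. So, at $\bar x=(s,\bar u,\bar w)=(s,Mu,Mw)$,

$$\partial_s\bar h\ne0,\qquad\|\nabla_{(u,w)}\bar h\|\le\frac2M\,|\partial_s\bar h|.\tag{18}$$

In particular $\bar x\ne0$. Put $\bar v=(s,\bar w)$. If $|\bar u|\ge\|\bar v\|/4$, then (11) and (12) give

$$|\partial_u\bar h|\ge(c-C\eta_1)\|\bar x\|^{q-1},\qquad|\partial_s\bar h|\le C\|\bar x\|^{q-1}.$$

This contradicts (18) if $\eta_1$ is small and $M$ is large.

Hence $\bar h=h_0+\eta_1\Gamma\circ H$ near $\bar x$. By (12) and (18), $|\partial_sh_0|\le C|\partial_u\bar h|\le|\partial_s\bar h|/2$ for large $M$. Therefore $|\partial_s\bar h|\le2\eta_1\Gamma'(H)|\partial_sH|$, and (18) yields $\|\nabla_wH(\bar v)\|\le(4/M)|\partial_sH(\bar v)|$. Take $M\ge4/\varepsilon_0$. By Lemma 4, there is $j$ such that $2^{-j}\le\|x\|$ and

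$$Y_j(x):=Mb_j^82^jw_{(j)}\quad\text{is critical for }F_j.\tag{19}$$

Now fix $j$ with $b_j\ge b_0$. Condition on the seed of the algorithm and on all $F_i$ with $i\ne j$. An evaluation at $x$ is then determined by the value and derivatives of $F_j$ at $Y_j(x)$. List the approximations and the evaluation points alternately, so that $x^k$ has position $2k+1$. Their images under $Y_j$ are chosen as in Lemma 3. So, except with probability at most $4/b_j$, no $Y_j(x^k)$ with $2k+1\le b_j^J$ is critical for $F_j$.

By the Borel–Cantelli lemma, almost surely this holds for all large $j$. Choose $R$ so small that (19) applies and that $2^{-j}\le R$ allows only such $j$. Then (17) follows. □

**Theorem 1** *Let $p\ge1$ be an integer, $q>p+1$, and $\gamma>p/(q-p-1)$. There are a dimension $n$ and a random problem (16) with the following properties.*

(a) *For every outcome, $h\in C^{p,1}$, $h$ is smooth away from the origin, and $c\|x\|^q\le h(x)\le C\|x\|^q$. In particular, $x^*=0$ is a minimizer of order $q$.*

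(b) *For every outcome, Newton's method converges Q-linearly to $x^*$ from a common nonempty open set of initial points.*

(c) *For every algorithm, almost surely, for all large $k$,*

$$r(x^k)\le1/2\quad\Longrightarrow\quad\|x^k-x^*\|\ge k^{-\gamma}.$$

*Proof* Take $\Gamma(t)=t$, and choose $J$ so that

$$\gamma':=\frac{Jp+8p+8}{J(q-p-1)}<\gamma.$$

Let $b_j=\lceil2^{j/(J\gamma')}\rceil$. Then $b_j^{Jp+8p+8}\le C2^{j(q-p-1)}$. By (9), the derivatives of order $l\le p+1$ of the $j$th term in (10) are bounded by $C2^{-j(p+1-l)}$.

The function $h_0$ is homogeneous of degree $q$, and the cutoff in $\bar h$ is homogeneous of degree 0. Both are smooth away from the origin. Hence $|\partial^lh(x)|\le C\|x\|^{p+1-l}$ for $0<\|x\|\le1$ and $l\le p+1$. This implies $h\in C^{p,1}$. The bounds on $h$ follow from (11) and (12), and (3) follows from $f(x)\ge-\|x\|$.

Part (b) is Lemma 6(i). For (c), the implication is clear for large $k$ when $\|x^k\|>R$. Otherwise (17) gives $2k\ge2^{j/\gamma'}\ge\|x^k\|^{-1/\gamma'}$. Thus $\|x^k\|\ge(2k)^{-\gamma'}\ge k^{-\gamma}$ for large $k$. □

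**Theorem 2** *Let $\delta_k>0$ tend to zero. There is a random problem (16), with $n=16$ and $h\in C^\infty$, that satisfies Theorem 1(b) and has the following property. For every algorithm, almost surely, for all large $k$,*

$$r(x^k)\le1/2\quad\Longrightarrow\quad\|x^k-x^*\|\ge\delta_k.$$

*Proof* Take $q=10$ and $J=1$. Then $h_0$ is a polynomial, $D=7$ and $n=16$. Choose $b_j\ge2^j$ so that $\delta_k\le2^{-j}$ for all $k\ge b_j/2$.

Let $\Gamma_i(t)=e(t-1/i)$. By (11), $\Gamma_i\circ H$ vanishes on a fixed neighborhood of the origin. It is therefore smooth and depends on finitely many keys. Choose $a_i>0$ so that, for all keys, the derivatives of order at most $i$ of $a_i\Gamma_i$ and of $a_i\Gamma_i\circ H$ are bounded by $2^{-i}$ on the ball of radius $i$.

Then $\Gamma=\sum_ia_i\Gamma_i$ is admissible, and $\Gamma\circ H$ is smooth with all derivatives zero at the origin. Its product with the homogeneous cutoff is also smooth, so $h\in C^\infty$. The claim is clear for large $k$ when $\|x^k\|>R$. Otherwise (17) gives $k\ge b_j/2$, and so $\|x^k\|\ge2^{-j}\ge\delta_k$. □

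**Corollary 1** *Consider a method with the following property on $C^\infty$ problems: whenever Newton's method converges Q-linearly to a minimizer, the method, started at the same point, almost surely converges to it R-linearly in the number of evaluations. Then the method belongs to the Third Class.*

*Proof* Apply Theorem 2 with $\delta_k=1/k$ and an initial point in the common open set. Almost surely $x^k\to x^*$ and $r(x^k)>1/2$ for all large $k$. □

*Remark 1* The algorithm may know $f$, the minimizer, and the distribution of $h$. By Fubini's theorem and countable additivity, for any countable family of algorithms there is a single problem on which the conclusion holds for all of them, almost surely in their seeds.

*Remark 2* On the problems of Theorem 1, Newton's method reaches $\|h\|\le\varepsilon_2$ in $O(\log(1/\varepsilon_2))$ iterations. The sequence of any algorithm almost surely needs at least $c\,\varepsilon_2^{-1/(q\gamma)}$ evaluations to satisfy (2) with $\varepsilon_1=1/2$, for all small $\varepsilon_2$.

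## 4 A correction with the best exponent

The notation of this section is independent of Sects. 2 and 3. We use high-order regularization [5] on the nonsmooth penalty function, as in [9,13]. What has to be shown is that a suitable choice of the penalty parameter makes the correction both short and inexpensive.

Let a *base method* generate points $z^i$, with one evaluation per iteration. Let $T_f(y,d)$ and $T_h(y,d)$ be the Taylor polynomials of degree $p$ of $f(y+d)$ and $h(y+d)$. We take $q\ge p+1$, since a minimizer of smaller order also has order $p+1$.

**Algorithm 1** For $j=3,4,\dots$, perform the following stage.

1. Continue the base method up to $z^{j^2+1}$. Set $y^0=z^{j^2}$, $\sigma=\log j$, and $\rho=\eta^{1-q}$, where
$$\eta=\begin{cases}\|z^{j^2+1}-z^{j^2}\|+j^{-j^2}&\text{if }q=p+1,\\2^{-j}&\text{if }q>p+1.\end{cases}$$
2. For $l=0,1,\dots$, set $y^{l+1}=y^l+d^l$, where $d^l$ is a global minimizer over $\|d\|\le1$ of
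$$T_f(y^l,d)+\rho\|T_h(y^l,d)\|+\rho\sigma\|d\|^{p+1}.\tag{20}$$
Call the step *short* if $\rho\|d^l\|^p\le\sigma^{-2}$, and *long* otherwise. Stop after the first short step, or after $\lceil\sigma^5\eta^{-(q-p-1)/p}\rceil$ steps.
3. Take the last point as the current approximation. Take as multiplier a vector $\lambda\in\rho\,\partial\|\cdot\|(T_h(y^l,d^l))$ such that, at the last step,
$$\nabla_dT_f+\nabla_dT_h\,\lambda+(p+1)\rho\sigma\|d^l\|^{p-1}d^l=0.\tag{21}$$
If there is none, take $\lambda=0$.

The corrections do not alter the base sequence. We write $(x^k,\lambda^k)$ for the current pair after $k$ evaluations, including those of the base method.

**Theorem 3** *Let $f,h\in C^{p,1}$, and let $x^*$ be a local minimizer of order $q\ge p+1$. Suppose that $\|z^{i+1}-x^*\|\le\alpha\|z^i-x^*\|$ for all large $i$, with $0<\alpha<1$. Then Algorithm 1 gives*

$$\|\nabla f(x^k)+\nabla h(x^k)\lambda^k\|\to0.$$

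(a) *If $q=p+1$, then $\limsup_k\|x^k-x^*\|^{1/k}\le\alpha$.*

(b) *If $q>p+1$ and $\gamma<p/(q-p-1)$, then $\|x^k-x^*\|\le k^{-\gamma}$ for all large $k$.*

*Proof* Consider a stage with large $j$. Constants are independent of $j$. We have

$$\|y^0-x^*\|\le C\alpha^{j^2},\qquad(1-\alpha)\|y^0-x^*\|\le\|z^{j^2+1}-z^{j^2}\|\le2\|y^0-x^*\|.$$

So, in both cases,

$$\|y^0-x^*\|^{p+1}\le C\eta^q,\qquad\sigma^2\eta\to0,\qquad\rho\to\infty.\tag{22}$$

Let $\Phi=f-f(x^*)+\rho\|h\|$, and let (3) hold on the ball $B(x^*,R)$, with $R\le1$. On this ball,

$$\Phi\ge\min_{t\ge0}\,(\rho t-\kappa t^{1/q})\ge-C\rho^{-1/(q-1)}=-C\eta.\tag{23}$$

If $y^l\in B(x^*,1)$ and $\sigma$ is large, Taylor's theorem shows that (20) differs from $f(x^*)+\Phi(y^l+d)+\rho\sigma\|d\|^{p+1}$ by at most $\rho\sigma\|d\|^{p+1}/2$.

Assume inductively that $y^0,\dots,y^l\in B(x^*,R/2)$. Compare the first step with $d=x^*-y^0$, and each later step with $d=0$. Adding the inequalities gives

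$$\Phi(y^{l+1})+\frac{\rho\sigma}2\sum_{i=0}^l\|d^i\|^{p+1}\le\frac32\,\rho\sigma\|y^0-x^*\|^{p+1}\le C\sigma\eta.\tag{24}$$

Since $\Phi\ge-C$ on $B(x^*,2)$, we get $\|d^l\|^{p+1}\le C/\rho$. Hence $y^{l+1}\in B(x^*,R)$. Now (23) and (24) yield

$$\rho\sum_{i=0}^l\|d^i\|^{p+1}\le C\eta.$$

The long steps therefore have total length at most $C\sigma^2\eta$. A short step has length at most $\rho^{-1/p}\le\eta$ and ends the stage. With (22), this gives

$$\|y^{l+1}-x^*\|\le C\sigma^2\eta<R/2,\tag{25}$$

which completes the induction.

Every long step has length greater than $(\sigma^2\rho)^{-1/p}$. So there are at most

$$C\sigma^4\eta\rho^{1/p}=C\sigma^4\eta^{-(q-p-1)/p}$$

long steps, which is fewer than Step 2 allows. The stage thus ends with a short step, interior to the unit ball. The first-order optimality condition for (20) provides $\lambda$ satisfying (21), with $\|\lambda\|\le\rho$. By Taylor's theorem for the gradients,

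$$\|\nabla f(y^{l+1})+\nabla h(y^{l+1})\lambda\|\le C\rho\sigma\|d^l\|^p\le C/\sigma.$$

This tends to zero as $j\to\infty$.

Finally, let $j$ be the last stage completed within $k$ evaluations. If $q=p+1$, then $j^2\le k\le j^2+O(j\log^5j)$, and (25) gives $\|x^k-x^*\|\le C\alpha^{j^2}\log^2j$. This proves (a). If $q>p+1$, then $k\le C\,2^{j(q-p-1)/p}\log^5j$ and $\|x^k-x^*\|\le C\,2^{-j}\log^2j$. This proves (b). □

*Remark 3* The main example of [2], minimizing $x_1$ subject to $x_1^2+x_2^2=0$, has order 2. Theorem 3(a) applies with $p=1$ to the Newton sequences found there, and the subproblems (20) are convex. For $p\ge2$ they may be nonconvex, and the theorem does not bound the arithmetic needed to solve them.

*Remark 4* Theorem 3(a) applies, with $p$ large enough, to every minimizer of finite order of a $C^\infty$ problem. It therefore covers all analytic problems. The minimizers in Theorem 2 do not have finite order.

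## 5 Problems with inequality constraints

Suppose now that the constraints are $h_i(x)=0$ for $i\in\mathcal E$ and $h_i(x)\le0$ for $i\in\mathcal I$. The multipliers of the inequalities must then be nonnegative. In (3), replace $\|h\|$ with the violation

$$V(h)=\big\|\big(h_{\mathcal E},\max\{h_{\mathcal I},0\}\big)\big\|.$$

Theorems 1 and 2 remain true if the constraint in (16) is changed to $h(x)\le0$ and Newton's method is replaced with local Sequential Quadratic Programming (SQP). Since $h\ge0$, neither the feasible set nor the violation changes. Restricting the sign of the multiplier can only increase the residual, so the lower bounds persist.

Along the Newton sequences of Lemma 6, the Hessian of the Lagrangian is positive definite by Lemma 5, and the new multiplier is positive by (13). The Newton step thus satisfies the KKT conditions of the strictly convex SQP subproblem. Hence the two methods generate the same sequences.

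Theorem 3 also remains true, with $V$ in place of the norm applied to $h$ and $T_h$. The proof uses only that this function is convex, nonnegative, 1-Lipschitz, and zero at $h(x^*)$. A vector $\lambda\in\rho\,\partial V(T_h)$ has $\lambda_i\ge0$ for $i\in\mathcal I$, with $\lambda_i=0$ when the $i$th component of $T_h$ is negative. For large $k$, the multipliers of the constraints inactive at $x^*$ are therefore zero, as AKKT requires.

## 6 Conclusions

The failure found in [2] is shared by every evaluation-based method that retains the linear convergence of Newton's method on smooth problems. Stabilization and globalization may restore the AKKT property, but on the problems of Sect. 3 they can do so only by giving up that speed. Knowing the minimizer does not remove the difficulty.

For $C^{p,1}$ data and minimizers of order $q$, the dividing line is $q=p+1$. Up to this order, a Q-linearly convergent method can be corrected with a vanishing fraction of additional evaluations. Beyond it, the best exponent that can be guaranteed in all dimensions is $p/(q-p-1)$.

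Two questions remain open. The dimension in Theorem 1 grows as $\gamma$ approaches the critical exponent, so the best exponent in a given small dimension is not determined here. It would also be useful to know whether Theorem 3(a) holds for $p=2$ with a correction that needs only a few matrix factorizations per step.
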